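# A Short Proof of the Error Bound for Nearest Neighbor Sampling under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portier, Truquet and Yamane estimate an expectation under covariate shift by giving each of $m$ target points the label of one of its $k$ nearest neighbors among $n$ source points in $\mathbb R^d$. They show that the mean squared error is of order $1/m+1/n+(k/n)^{2/d}$. The difficult term is $1/n$, which comes from target points that receive the label of the same source point. We bound the probability of this event by observing that the nearer of two such target points lies in the ball that is centered at the shared source point and passes through the farther one. The rest of the proof needs only the first two moments of a uniform order statistic. It works under the original assumptions, for every $1\le k\le n$, and improves the explicit constants in the bias bound and in both variance bounds.

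## 1 Introduction

Under *covariate shift* (Shimodaira, 2000), labeled source data and unlabeled target data have different input distributions but the same conditional law of the label. Portier, Truquet and Yamane (2023), hereafter PTY, fill in each missing target label by copying it from one of the $k$ nearest source points, and then average over the completed sample. Their main theorem (Theorem 1 there) bounds the mean squared error for $k=1$ by $C(m^{-1}+n^{-2/d}+n^{-1})$. It rests on their Proposition 3, which gives explicit bias and variance bounds for general $k$.

The delicate point is that the variance has the parametric order even for $k=1$. One must show that no source label is typically reused too often. The usual approach fixes a source point and studies the random region of target points that it serves. This has been done with leave-one-out radii and intersecting balls (PTY), with pairs of higher-order Voronoi cells (Holzmann and Meister, 2024), and with an exponential tail bound for the mass of the region (Viel et al., 2025).

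We avoid studying this region. Let $I_1,I_2$ be the source indices selected by two target points, and let $R_1,R_2$ be the distances to the selected points. If the target distribution gives mass at most $M_2r^d$ to balls of radius $r$, then

$$
\mathbb P(I_1=I_2)\;\le\;2\,\mathbb P(I_1=I_2,\ R_2\le R_1)\;\le\;\frac{2M_2}{k}\,\mathbb E R_1^d .
$$

Indeed, the second target point must fall within distance $R_1$ of source point $I_1$, and must then select it among $k$ candidates. This holds for any fixed arrangement of the source points. Their randomness enters only through $R_1$, which has to be estimated for the bias in any case.

Our contributions are as follows. (i) We give a self-contained proof of Theorem 1 and Proposition 3 of PTY in which the bias and the variance both reduce to moments of $R_1$. (ii) The factor $2^{d+3}(M_2/M_1)^2$ in their variance upper bound becomes $(1+1/k)M_2/M_1$, where $M_1\le M_2$ are the constants in (3) below. (iii) The factor $M_1^2/(4M_2^2)$ in their lower bound becomes $1$.

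Sections 2 and 3 describe the problem and the estimator, and Section 4 states the results. Section 5 compares the argument with earlier ones, and Section 6 gives two extensions. The complete proofs are in Appendices A–D.

## 2 Problem setup

Covariates take values in $\mathbb R^d$ and labels in a measurable space $\mathcal Y$. We write $B(x,r)$ for the closed Euclidean ball, $\lambda$ for Lebesgue measure, and $V_d=\lambda(B(0,1))$.

**Definition 1 (Samples).** Let $P=P_{Y|X}P_X$ and $Q=P_{Y|X}Q_X$ be distributions on $\mathbb R^d\times\mathcal Y$ with a common conditional law. The *source sample* $(X_i,Y_i)_{i\le n}$ is i.i.d. with law $P$. The *target points* $X_1^*,X_2^*,\dots$ are i.i.d. with law $Q_X$ and independent of the source sample. The first $m$ of them are observed.

**Definition 2 (Target mean).** For a known $Q$-integrable function $h$, the quantity to estimate is $Q(h)=\int h\,dQ$.

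Let $S$ be the support of $P_X$. We assume throughout that $Q_X(S)=1$. Denote by $\mu(x,z)$ and $v(x,z)$ the mean and variance of $h(x,Y)$ when $Y\sim P_{Y|X}(\cdot\mid z)$. In particular, $Q(h)=\int\mu(x,x)\,Q_X(dx)$.

## 3 The sampling method

Fix $1\le k\le n$. Draw ranks $K_1,K_2,\dots$ uniformly from $\{1,\dots,k\}$, independently of each other and of the data. Let $I_j$ be the index of the $K_j$-th nearest neighbor of $X_j^*$ among $X_1,\dots,X_n$, with ties broken by index. Set

$$
R_j=\|X_j^*-X_{I_j}\|,\qquad \xi_j=h(X_j^*,Y_{I_j}),\qquad \hat Q^*(h)=\frac1m\sum_{j=1}^m\xi_j .
$$

Then $\hat Q^*(h)$ is the estimator of PTY.

Let $\mathcal F$ be the $\sigma$-field generated by the source sample, and let $\mathcal G$ be the one generated by all the $X_i$, $X_j^*$ and $K_j$. Two facts follow directly from the construction.

- **(F)** Given $\mathcal F$, the pairs $(X_j^*,K_j)$ are i.i.d. with their original law.
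- **(G)** Given $\mathcal G$, the indices $I_j$ are fixed, and the labels $Y_i$ are independent with laws $P_{Y|X}(\cdot\mid X_i)$.

## 4 Theoretical analysis

### 4.1 The decomposition

Put $\hat Q(h)=\mathbb E[\xi_1\mid\mathcal F]$. Following PTY, we split the error as

$$
\hat Q^*(h)-Q(h)=\underbrace{\hat Q^*(h)-\hat Q(h)}_{\text{marginal sampling error}}+\underbrace{\hat Q(h)-Q(h)}_{\text{conditional sampling error}}. \tag{1}
$$

Next, write $\xi_j=\mu(X_j^*,X_j^*)+\Delta_j+\varepsilon_j$, where

$$
\Delta_j=\mu(X_j^*,X_{I_j})-\mu(X_j^*,X_j^*),\qquad \varepsilon_j=\xi_j-\mu(X_j^*,X_{I_j}).
$$

Conditioning on $\mathcal F$ gives

$$
\hat Q(h)-Q(h)=B_h+S_h,\qquad B_h=\mathbb E[\Delta_1\mid\mathcal F],\quad S_h=\mathbb E[\varepsilon_1\mid\mathcal F]. \tag{2}
$$

These are exactly the bias and variance terms of PTY, written as conditional expectations.

### 4.2 Marginal sampling error

The first term of (1) needs only the moment condition of PTY's theorem.

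- **(H0)** For $P_X$-almost every $z$, $\ \sup_{x\in S}\int h(x,y)^2\,P_{Y|X}(dy\mid z)\le L$.

The next statement is proved in Appendix B.

**Proposition 1.** *Under (H0), $\ \mathbb E|\hat Q^*(h)-\hat Q(h)|^2\le L/m$.*

### 4.3 Conditional sampling error

The remaining assumptions are also those of PTY.

- **(X1)** $P_X$ has a density $p_X$, and $S$ is compact.
- **(X2)** For some $c,T>0$, $\ \lambda(S\cap B(x,r))\ge c\,\lambda(B(x,r))$ whenever $x\in S$ and $0<r\le T$.
- **(X3)** $0<b_X\le p_X\le U_X<\infty$ on $S$.
- **(X4)** $Q_X$ has support $S$ and a density bounded by $U_X$.
- **(H1)** $|\mu(x,z)-\mu(x,x)|\le g_h(x)\|z-x\|$ for $x,z\in S$, where $G^2:=\int g_h^2\,dQ_X<\infty$.
- **(H2)** For $P_X$-almost every $z$, $\ \sup_{x\in S}v(x,z)\le\sigma_+^2$.

Let $D=\operatorname{diam}S$, $M_1=c\,b_XV_d\min(1,T/D)^d$ and $M_2=U_XV_d$. Integrating the density bounds over a ball, and using $B(x,r)\supseteq B(x,T)$ when $r>T$, gives

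$$
P_X(B(x,r))\ge M_1r^d,\qquad Q_X(B(x,r))\le M_2r^d\qquad(x\in S,\ 0\le r\le D). \tag{3}
$$

In the proof of their Lemma 3, PTY choose $c$ so that (X2) holds with $T=D$. With that convention, $M_1$ and $M_2$ are their constants $M_{1,d}$ and $M_{2,d}$.

The central estimate concerns the event that two target points select the same source point. It is proved in Appendix C.1.

**Proposition 2.** *Under (X1)–(X4), for all $1\le k\le n$,*

$$
\frac1n\;\le\;\mathbb P(I_1=I_2)\;\le\;\Big(1+\frac1k\Big)\frac{M_2}{M_1(n+1)} .
$$

The bounds on the two terms of (2) follow from it; see Appendix C.2.

**Proposition 3.** *Under (X1)–(X4), (H1) and (H2), for all $1\le k\le n$,*

$$
\mathbb E B_h^2\le 2^{1/d}G^2\Big(\frac{k}{M_1n}\Big)^{2/d},\qquad
\mathbb E S_h^2\le\Big(1+\frac1k\Big)\frac{M_2}{M_1}\,\frac{\sigma_+^2}{n}.
$$

*If $h(x,y)=h(y)$ and $\sigma_-^2=\inf_{z\in S}\operatorname{Var}(h(Y)\mid X=z)$, then also $\mathbb E S_h^2\ge\sigma_-^2/n$.*

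Combining the two errors gives the main result, proved in Appendix D. Note that (H0) implies (H2) with $\sigma_+^2\le L$.

**Theorem 1.** *Under (X1)–(X4), (H0) and (H1), for all $m\ge1$ and $1\le k\le n$,*

$$
\mathbb E\big|\hat Q^*(h)-Q(h)\big|^2\le\frac Lm+2^{1/d}G^2\Big(\frac{k}{M_1n}\Big)^{2/d}+\Big(1+\frac1k\Big)\frac{M_2}{M_1}\,\frac{\sigma_+^2}{n}.
$$

*In particular, for $k=1$ the mean squared error is at most $C(m^{-1}+n^{-2/d}+n^{-1})$, where $C$ depends only on $P$, $Q_X$ and $h$.*

**Notes.** (i) The last sentence is Theorem 1 of PTY.

(ii) Since $M_1\le M_2$, Proposition 3 implies all three bounds in their Proposition 3. The constants compare as follows.

| Bound | Common factor | PTY | Here |
|---|---|---|---|
| Bias | $G^2(k/(M_1n))^{2/d}$ | $2\,\Gamma(1+\lfloor2/d\rfloor)$ | $2^{1/d}$ |
| Variance, upper | $\sigma_+^2/n$ | $2^{d+3}M_2^2/M_1^2$ | $(1+1/k)M_2/M_1$ |
| Variance, lower | $\sigma_-^2/n$ | $M_1^2/(4M_2^2)$ | $1$ |

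## 5 Related work

Let $A_i$ be the *catchment area* of $X_i$, that is, the set of points having $X_i$ among their $k$ nearest neighbors. Then $\mathbb P(I_1=I_2)=k^{-2}\sum_i\mathbb E[Q_X(A_i)^2]$. Controlling the variance of a matching estimator through these areas goes back to Abadie and Imbens (2006). What changes here is how their second moment is bounded.

**The original proof.** The decompositions (1) and (2) and the Lipschitz treatment of the bias are taken from PTY. They also express neighbor distances through uniform order statistics, which is a classical device (Biau and Devroye, 2015).

For the variance, PTY remove $X_i$ from the sample to make the neighbor radii independent of it. They freeze these radii, order two target points by radius, and use the intersection of two balls to place one target point in a ball of doubled radius around the other. Their two-sided moment bounds for the radii come from Gamma-function ratios and Wendel's inequality. A further leave-one-out computation bounds $\mathbb E\hat Q(h^2)$.

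We keep the idea of ordering the two target points, but order them by distance to the *shared source point* and center the ball there. The radii then need not be independent of that point, so both the leave-one-out step and the intersection argument disappear. We also need no Gamma-function estimates and no lower bound on the radii. The bound on $\mathbb E\hat Q(h^2)=\mathbb E\xi_1^2$ is immediate from (G).

**Later proofs.** Holzmann and Meister (2024) obtain a parametric variance for fixed $k$ by bounding expected products of volumes of $k$-th order Voronoi cells. Viel, Truquet and Yamane (2025, Theorem 3) derive it from an exponential tail bound for $Q_X(A_1)$. Their constants are already free of the factor $2^d$, and they need no upper bound on $p_X$. Viel (2026) treats unbounded supports under a condition comparing $Q_X(B(x,2r))$ with $P_X(B(x,r))$. These papers also establish results, such as higher-order bias bounds, that we do not address. Proposition 2 shows that the theorem of PTY requires no analysis of pairs of cells, tail probabilities or doubled balls.

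**Voronoi cells and quantization.** Devroye et al. (2017) write the second moment of the mass of a Voronoi cell as the probability that two new points fall in it. In a coupling argument they also order these points by distance to the nucleus. For $k=1$ and $P_X=Q_X$, they show that the normalized conditional second moment has a limit of at most $2$. Sharpnack (2019) and Chen and Han (2024) extend this asymptotic analysis to two distributions and to $k>1$, respectively. Proposition 2 is a finite-sample counterpart.

For $k=1$ and a fixed source sample, our key step amounts to applying

$$
Q_X(A)^2\le2M_2\int_A\|x-z\|^d\,Q_X(dx)
$$

to each Voronoi cell $A$ with nucleus $z$, and summing over the cells. This inequality is a form of the classical fact that balls minimize moments among sets of given volume, which is used for lower bounds in quantization (Graf and Luschgy, 2000). We are not aware of an earlier use of it to bound the variance of a matching estimator.

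## 6 Extensions

**Averaging over the neighbors.** Replacing the random choice of a neighbor by the average over all $k$ neighbors gives the estimator $\mathbb E[\hat Q^*(h)\mid\mathcal F,X_1^*,\dots,X_m^*]$. By Jensen's inequality, it satisfies the bound of Theorem 1 too.

**Metric spaces.** The proofs use (X1)–(X4) only through (3) and the fact that $P_X$ gives no mass to spheres. They therefore hold unchanged in any bounded separable metric space with these two properties, for any real $d\ge1$. For uniform distributions on a circle with the arc-length metric, $M_1=M_2$, and the two bounds of Proposition 2 coincide at $k=n$.

## 7 Conclusion

The variance of nearest neighbor sampling is governed by the probability that two target points select the same source point. A single ball around that source point bounds this probability by the $d$-th moment of the matching distance. The second moment of the same distance bounds the bias, so one elementary distance estimate yields the whole theorem.

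## References

- Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.
- Biau, G. and L. Devroye (2015). *Lectures on the Nearest Neighbor Method*. Springer.
- Chen, S. and F. Han (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.
- Devroye, L., L. Györfi, G. Lugosi and H. Walk (2017). On the measure of Voronoi cells. *Journal of Applied Probability* 54. arXiv:1512.04267.
- Graf, S. and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer.
- Holzmann, H. and A. Meister (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
- Portier, F., L. Truquet and I. Yamane (2023). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.
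- Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 227–244.
- Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
- Viel, S., L. Truquet and I. Yamane (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

## Appendix A: A preliminary result

**Lemma 1.** *Under (X1)–(X4),*

$$
\mathbb E R_1^d\le\frac{k+1}{2M_1(n+1)},\qquad
\mathbb E[R_1^2\mid X_1^*]\le2^{1/d}\Big(\frac{k}{M_1n}\Big)^{2/d}.
$$

*Proof.* Condition on $X_1^*=x\in S$ and $K_1=\ell$. The distances $\|X_i-x\|$ are i.i.d. with continuous distribution function $F(r)=P_X(B(x,r))$. Hence $F(R_1)$ is the $\ell$-th smallest of $n$ independent uniform variables. Its law is $\mathrm{Beta}(\ell,n+1-\ell)$, whose first two moments are

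$$
\frac{\ell}{n+1}\qquad\text{and}\qquad\frac{\ell(\ell+1)}{(n+1)(n+2)}\le\frac{2k^2}{n^2}.
$$

By (3), $M_1R_1^d\le F(R_1)$. Averaging over $\ell$ gives the first bound, and also $\mathbb E[R_1^{2d}\mid X_1^*]\le2k^2/(M_1n)^2$. Jensen's inequality for $t\mapsto t^{1/d}$ gives the second bound. ∎

## Appendix B: Proof of the result on the marginal sampling error (Proposition 1)

By (G) and (H0), almost surely

$$
\mathbb E[\xi_1^2\mid\mathcal G]=\int h(X_1^*,y)^2\,P_{Y|X}(dy\mid X_{I_1})\le L,
$$

because almost surely none of $X_1,\dots,X_n$ lies in the exceptional set of (H0). By (F), the $\xi_j$ are i.i.d. given $\mathcal F$, with mean $\hat Q(h)$. Therefore

$$
\mathbb E|\hat Q^*(h)-\hat Q(h)|^2=\frac{\mathbb E\operatorname{Var}(\xi_1\mid\mathcal F)}{m}\le\frac{\mathbb E\xi_1^2}{m}\le\frac Lm.\qquad∎
$$

## Appendix C: Proofs of the results on the conditional sampling error

### C.1 Proof of Proposition 2

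**Upper bound.** Condition on $\mathcal F$, $X_1^*$ and $K_1$. This fixes $I_1$ and $R_1$ and leaves the law of $(X_2^*,K_2)$ unchanged. The event $\{I_2=I_1,\ R_2\le R_1\}$ requires two things.

1. The point $X_2^*$ lies in $B(X_{I_1},R_1)$. By (3), this has probability at most $M_2R_1^d$.
2. The rank $K_2$ equals the rank of $X_{I_1}$ among the neighbors of $X_2^*$. Whatever the value of $X_2^*$, this has probability at most $1/k$.

By the symmetry between the two target points and Lemma 1,

$$
\mathbb P(I_1=I_2)\le2\,\mathbb P(I_2=I_1,\ R_2\le R_1)\le\frac{2M_2}{k}\,\mathbb E R_1^d\le\Big(1+\frac1k\Big)\frac{M_2}{M_1(n+1)}.
$$

**Lower bound.** The $n$ numbers $w_i=\mathbb P(I_1=i\mid\mathcal F)$ sum to $1$. By (F) and the Cauchy–Schwarz inequality, $\mathbb P(I_1=I_2\mid\mathcal F)=\sum_iw_i^2\ge1/n$. ∎

### C.2 Proof of Proposition 3

**The bias.** By (H1), $|\Delta_1|\le g_h(X_1^*)R_1$. Jensen's inequality and Lemma 1 give

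$$
\mathbb E B_h^2\le\mathbb E\big[g_h(X_1^*)^2R_1^2\big]\le2^{1/d}G^2\Big(\frac{k}{M_1n}\Big)^{2/d}.
$$

**The variance.** By (G) and (H2), conditionally on $\mathcal G$ the variables $\varepsilon_1,\varepsilon_2$ are centered, have variance at most $\sigma_+^2$, and are independent when $I_1\ne I_2$. By (F), they are i.i.d. given $\mathcal F$, so $S_h^2=\mathbb E[\varepsilon_1\varepsilon_2\mid\mathcal F]$. Thus

$$
\mathbb E S_h^2=\mathbb E[\varepsilon_1\varepsilon_2]=\mathbb E\Big[\mathbf 1_{\{I_1=I_2\}}\,\mathbb E[\varepsilon_1\varepsilon_2\mid\mathcal G]\Big].
$$

By the Cauchy–Schwarz inequality, this is at most $\sigma_+^2\,\mathbb P(I_1=I_2)$. If $h$ does not depend on $x$, then $\varepsilon_1=\varepsilon_2$ on $\{I_1=I_2\}$, so it is at least $\sigma_-^2\,\mathbb P(I_1=I_2)$. Proposition 2 now gives both bounds. ∎

## Appendix D: Proof of Theorem 1

By (1) and (2), the error is the sum of $\hat Q^*(h)-\hat Q(h)$, $B_h$ and $S_h$. The first term is centered given $\mathcal F$ and the other two are $\mathcal F$-measurable, so it is orthogonal to both. Moreover, $B_h$ is a function of $X_1,\dots,X_n$ alone, hence measurable for both $\mathcal F$ and $\mathcal G$. Since $\mathbb E[\varepsilon_1\mid\mathcal G]=0$, we get $\mathbb E[B_hS_h]=\mathbb E[B_h\varepsilon_1]=0$. Consequently

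$$
\mathbb E|\hat Q^*(h)-Q(h)|^2=\mathbb E|\hat Q^*(h)-\hat Q(h)|^2+\mathbb E B_h^2+\mathbb E S_h^2,
$$

and Propositions 1 and 3 bound the three terms. ∎
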